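\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Uncoded Placement Is Optimal among Linear Caching Codes\\ for $M\le N/K$ When $N\ge 5K+5$,\\ and for All $M$ When $N\ge (K^3+2K)/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case memory-rate tradeoff of coded caching with $N$ files and $K$ users is studied for codes whose caches hold arbitrary linear combinations of the file symbols. When $N\ge (K^3+2K)/3-1$, the Maddah-Ali--Niesen scheme is shown to be exactly optimal at every cache size $M$ among such codes, whatever the delivery. When the delivery is also linear, the scheme is exactly optimal for $M\le N/K$ as soon as $N\ge 5K+5$, whereas the previously known condition was $N\ge K(K+1)/2$. The linear order of this condition is best possible: a linear code does better at some $M\le N/K$ whenever $K\le N<3K/2$.
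\end{abstract}

\section{Introduction}

Maddah-Ali and Niesen \cite{MN} introduced a system in which $K$ users, each with a cache of size $M$, request files from a library of $N$ files and are served by one broadcast of rate $R$. Their scheme stores uncoded pieces of the files and achieves
\begin{align}
(M,R)=\Big(\frac{tN}{K},\frac{K-t}{t+1}\Big),\qquad t=0,1,\dots,K. \label{eqn:points}
\end{align}
Let $R_u(M)$ be the piecewise linear interpolation of these points. For $N\ge K$ it is the best rate under uncoded placement \cite{WTP,YMAuncoded}. Coded placement can do better when $N\le K$ \cite{CFL,GV}, and it is natural to ask how large the library must be for this advantage to vanish.

Exact answers are scarce. Tian \cite{TianNote} used a computed outer bound to show that the point $(1,1)$ is optimal for $N=K=3$, and later solved the two-user case \cite{TianSym}. Cao and Xu \cite{CaoXu} found the tradeoff of linear codes for $N=K=3$. Lower bounds for large libraries were studied in \cite{APPV,WLG}, and the strongest that we know are due to Yu, Maddah-Ali and Avestimehr \cite{YMA}. They proved that $R_u$ is optimal for $M\le N/K$ when $N\ge K(K+1)/2$, and that for large $N$ it is optimal on roughly the upper half of the memory range. This settles $K\le5$ in the limit $N\to\infty$. For $K\ge6$ a gap remains even in that limit, and to our knowledge it has not been closed for linear codes either.

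In this note we close the gap for linear placement, for every $K$ and every $N\ge(K^3+2K)/3-1$. We then show that for fully linear codes and $M\le N/K$, the library size at which coded placement stops helping grows only linearly in $K$. The caches may mix any number of files and may overlap, and the broadcast may involve files that nobody requested. These possibilities cannot be dismissed, since the optimal code of \cite{CaoXu} uses all of them. Nonlinear placement is not covered by our results.

\section{Tight Outer Bounds for Linear Codes}
\label{sec:main}

Each file consists of $F$ independent uniform symbols from a finite field $\mathbb F$. Let $W_n$ be the space of linear forms in the symbols of file $n$, and let $V=W_1\oplus\dots\oplus W_N$. A subspace $U\subseteq V$ is identified with the values of its forms. Entropy is measured in files, so that $H(U)=\dim U/F$ and $H(U|U')=H(U+U')-H(U')$. We also write $H$ for $\dim/F$ on other vector spaces.

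A code has \emph{linear placement} if the cache of user $k$ is a subspace $Z_k\subseteq V$ with $H(Z_k)\le M$. For each demand $d=(d_1,\dots,d_K)$, the broadcast $X_d$ is a function of the files with $H(X_d)\le R$, and user $k$ recovers $W_{d_k}$ from $(X_d,Z_k)$ without error. The code is \emph{linear} if every $X_d$ is also a subspace, in which case $W_{d_k}\subseteq X_d+Z_k$. The scheme of \cite{MN} is linear. In the theorems below $K\ge2$, and in the first two the field and the file length are arbitrary.

\begin{theorem}
\label{thm:all}
If $N\ge (K^3+2K)/3-1$, every code with linear placement satisfies
\begin{align}
R\ge \frac{2K-n+1}{n+1}-\frac{K(K+1)}{n(n+1)}\cdot\frac MN,\qquad n=1,\dots,K. \label{eqn:all}
\end{align}
The optimal rate under linear placement is therefore $R_u(M)$ for all $0\le M\le N$.
\end{theorem}

\begin{theorem}
\label{thm:small}
If $N\ge 5K+5$, every linear code satisfies
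\begin{align}
R\ge K-\frac{K(K+1)}{2}\cdot\frac MN. \label{eqn:small}
\end{align}
The optimal rate of linear codes is therefore $R_u(M)$ for $0\le M\le N/K$.
\end{theorem}

\begin{theorem}
\label{thm:code}
If $K\le N<3K/2$ and $|\mathbb F|\ge N$, there is a linear code with
\begin{align*}
M=\frac{3(2N-K)}{2K(K+1)}\le\frac NK,\qquad R=K-1,
\end{align*}
and this pair violates (\ref{eqn:small}).
\end{theorem}

The $n$-th line in (\ref{eqn:all}) passes through the points (\ref{eqn:points}) with $t=n-1$ and $t=n$, and (\ref{eqn:small}) is the case $n=1$. This gives the optimality statements. By Theorems \ref{thm:small} and \ref{thm:code}, the library size from which (\ref{eqn:small}) holds for all linear codes lies between $3K/2$ and $5K+5$. The condition of Theorem \ref{thm:small} is weaker than that of \cite{YMA} for all $K\ge 11$. With $100$ users, for instance, it asks for $505$ files instead of $5050$.

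\section{Symmetry Structure}
\label{sec:symmetry}

We use the space sharing argument of \cite{TianNote,TianSym}. Take one copy of a given code for each permutation of the files and each permutation of the users, and form their direct sum. This preserves $M$, $R$ and linearity. In the new code, for any permutations $\sigma$ of the files and $\tau$ of the users, a permutation of the summands gives a linear automorphism $g$ of $V$ with
\begin{align}
gW_n=W_{\sigma(n)},\qquad gZ_k=Z_{\tau(k)}\qquad\text{for all $n$ and $k$}. \label{eqn:symmetry}
\end{align}
We call such a placement \emph{symmetric}, and assume it in the next two sections. All the caches then have the same size, which we may take to be $M$ because our bounds decrease in $M$. Put $\mu=M/N$ and $[l]=\{1,\dots,l\}$, and write $W_J=\sum_{n\in J}W_n$ and $Z_{[l]}=Z_1+\dots+Z_l$.

\begin{lemma}
\label{lem:average}
Let $U\supseteq W_J$ be formed by sums and intersections from the caches and the files in $J$. For every $n\notin J$,
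\begin{align*}
H(W_n\cap U)\le \frac{H(U|W_J)}{N-|J|}.
\end{align*}
\end{lemma}

\begin{proof}
By (\ref{eqn:symmetry}), the spaces $W_n\cap U$ with $n\notin J$ all have the same dimension. They lie in $U$ and are independent modulo $W_J$.
\end{proof}

Two quantities will be used repeatedly:
\begin{align}
\phi(l,r)=H(Z_{[l]}|W_{[r]}),\qquad c(l,r)=H\big(W_r\cap(Z_{[l]}+W_{[r-1]})\big)=\phi(l,r-1)-\phi(l,r). \label{eqn:phi}
\end{align}
By symmetry and submodularity, $\phi(l,r)$ is concave in $l$. Moreover $c(l,r)$ is nondecreasing in $r$, because $c(l,r)=H\big(W_{r+1}\cap(Z_{[l]}+W_{[r-1]})\big)\le c(l,r+1)$.

\section{From Sorted Subspaces to Chains of Inequalities}
\label{sec:sorting}

The converse for uncoded placement \cite{WTP,YMAuncoded} classifies the file symbols by the number of caches that contain them. We need a substitute for this classification. The \emph{sorted chain} of subspaces $A_1,\dots,A_l$ over a base $U$ is defined by $C_0^l=V$, by $C_j^0=U$ for $j\ge1$, and by
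\begin{align}
C_j^{l}=C_{j-1}^{l-1}\cap\big(C_j^{l-1}+A_l\big),\qquad j\ge 1. \label{eqn:sort}
\end{align}
By induction, $C_1^l\supseteq C_2^l\supseteq\dots\supseteq U$ and $C_1^l=U+A_1+\dots+A_l$. Enlarging $U$ and the spaces $A_k+U$ can only enlarge each $C_j^l$. If $U=0$ and the $A_k$ are coordinate subspaces, then $C_j^l$ is spanned by the coordinates that lie in at least $j$ of them.

Repeated intersections were used in a similar spirit to bound linear regenerating codes \cite{PK,EMT}, and the resulting inequalities have the same shape as (\ref{eqn:all}); see also \cite{TianRegen}.

Call a function $f$ on subspaces \emph{supermodular} if $f(U)+f(U')\le f(U+U')+f(U\cap U')$. The function $H$ satisfies this with equality. The function $U\mapsto H(W_n\cap U)$ is supermodular. So is $U\mapsto I(X;U)=H(U)-H(U|X)$ for any random variable $X$, because $U\cap U'$ is a function of each of $U$ and $U'$.

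\begin{lemma}
\label{lem:sort}
Let $V=C_0\supseteq C_1\supseteq\cdots$ be subspaces, let $A$ be a subspace, and put $C_j'=C_{j-1}\cap(C_j+A)$. For every supermodular $f$ and every $i\ge1$,
\begin{align*}
f(C_i+A)-f(C_i)\le\sum_{j=1}^i\big(f(C_j')-f(C_j)\big),
\end{align*}
with equality when $f=H$. In particular, the sorted chain (\ref{eqn:sort}) satisfies
\begin{align}
\sum_{j=1}^i H(C_j^l|U)=\sum_{k=1}^l H(A_k|C_i^{k-1}). \label{eqn:count}
\end{align}
\end{lemma}

\begin{proof}
Let $\delta_j=f(C_j+A)-f(C_j)$, so that $\delta_0=0$. The spaces $C_{j-1}$ and $C_j+A$ have sum $C_{j-1}+A$ and intersection $C_j'$. Hence $\delta_j-\delta_{j-1}\le f(C_j')-f(C_j)$, with equality for $f=H$. Summing over $j\le i$ gives the first claim. Applying it with $f=H$ at each step of (\ref{eqn:sort}) gives (\ref{eqn:count}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $X$ be the broadcast for the demand $d_k=k$. Let $C_j(l,r)$ be the sorted chain of $Z_1,\dots,Z_l$ over $W_{[r]}$, and put
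\begin{align*}
\beta_j^l=H\big(W_l\cap C_j(l,l-1)\big)\quad\text{for } l\in[K],\qquad \beta_j^0=0.
\end{align*}
Fix $i\ge1$ and $l\in[K]$, and abbreviate $C_j=C_j(l-1,l-1)$. We apply Lemma \ref{lem:sort} twice to this chain.

First take $A=Z_l+W_l$ and $f=I(X;\cdot)$. Here $C_j'\subseteq C_j(l,l)$, and thus
\begin{align}
\sum_{j=1}^i\Big(I\big(X;C_j(l,l)\big)-I(X;C_j)\Big)
&\ge I(X;C_i+Z_l+W_l)-I(X;C_i)\nonumber\\
&\ge I(X;W_l|C_i+Z_l)\nonumber\\
&\stackrel{(a)}{=}1-H\big(W_l\cap(C_i+Z_l)\big), \label{eqn:first}
\end{align}
where (a) holds because $X$ and $Z_l$ determine $W_l$.

Next take $A=Z_l$ and $f=H(W_l\cap\cdot)$. Here $C_j'=C_j(l,l-1)$, and thus
\begin{align}
H\big(W_l\cap(C_i+Z_l)\big)\le \beta_i^l+\sum_{j<i}\big(\beta_j^l-H(W_l\cap C_j)\big)
\stackrel{(s)}{\le}\beta_i^l+\sum_{j<i}\big(\beta_j^l-\beta_j^{l-1}\big). \label{eqn:second}
\end{align}
Step (s) is trivial for $l=1$. For $l\ge2$ it follows from $C_j\supseteq C_j(l-1,l-2)$ and the symmetry that exchanges files $l-1$ and $l$.

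Substitute (\ref{eqn:second}) into (\ref{eqn:first}) and sum over $l\in[K]$. The left side telescopes to $\sum_{j\le i}I(X;C_j(K,K))\le iR$. Since $\beta_j^K\le1$, we get $iR\ge K-(i-1)-\sum_l\beta_i^l$. Summing over $i\le n$ gives
\begin{align}
\binom{n+1}2R\ge nK-\binom n2-\sum_{l=1}^KB_l,\qquad\text{where } B_l=\sum_{i=1}^n\beta_i^l. \label{eqn:B}
\end{align}

It remains to bound the $B_l$. Let $a=c(1,1)=H(W_1\cap Z_1)$. Then $B_1=a$, and $a\le\mu$ by Lemma \ref{lem:average}. Since $c(1,r)\ge a$ for all $r$, we have $\phi(1,l-1)\le M-(l-1)a$. Lemma \ref{lem:average} and (\ref{eqn:count}) now give
\begin{align*}
B_l\le\frac{\sum_{i\le n}H\big(C_i(l,l-1)|W_{[l-1]}\big)}{N-l+1}\le\frac{l\,\phi(1,l-1)}{N-l+1}\le l\mu+\frac{l(l-1)}{N-K+1}(\mu-a).
\end{align*}
Use this for $l\ge2$, and use $B_1=\mu-(\mu-a)$. As $\sum_{l\le K}l(l-1)=(K^3-K)/3$,
\begin{align*}
\sum_{l=1}^KB_l\le\binom{K+1}2\mu-(\mu-a)\Big(1-\frac{K^3-K}{3(N-K+1)}\Big)\le\binom{K+1}2\mu,
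\end{align*}
where the last step is the hypothesis on $N$. Together with (\ref{eqn:B}) this is (\ref{eqn:all}).
\end{proof}

\section{Small Caches with a Linear Number of Files}
\label{sec:small}

A coded cache can reveal less than its share about the first few files, and then more than its share about the later ones. In the preceding proof, a shortfall $\mu-a$ was charged only once, which is why the library had to be large. For small caches we now show that a shortfall is much more costly.

Consider a linear code, and let $X$ be its broadcast for the demand $d_k=k$. Since $W_k\subseteq X+Z_k$, there are linear maps $z_k:W_k\to Z_k$ such that $x_k(w)=w-z_k(w)$ lies in $X$ for all $w\in W_k$. Write $w_k$ for the $W_k$-component of $w\in V$, and define the spaces of \emph{relations}
\begin{align}
\Lambda_l=\Big\{w\in W_{[l]}:\ \sum_{k=1}^l x_k(w_k)=0\Big\},\qquad S_l=H(\Lambda_l). \label{eqn:relations}
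\end{align}
The space $\Lambda_K$ is the kernel of a linear map from $W_{[K]}$ to $X$, so $R\ge K-S_K$. Theorem \ref{thm:small} therefore follows from the next statement, which makes no reference to the broadcast.

\begin{proposition}
\label{prop:relations}
Let $K\ge1$ and $N\ge5K+5$. For every symmetric placement and all linear maps $z_k:W_k\to Z_k$, we have $S_K\le\binom{K+1}2\mu$.
\end{proposition}

Define
\begin{align*}
\psi_l=\frac{\phi(l,K-1)}{N-K+1},\qquad 0\le l\le K.
\end{align*}
This sequence is concave with $\psi_0=0$, and $c(l,l)\le c(l,K)\le\psi_l$ by Lemma \ref{lem:average}. Every $w\in\Lambda_l$ equals $\sum_{k\le l}z_k(w_k)$ and so lies in $Z_{[l]}$. By symmetry, the projection of $\Lambda_l$ onto any one of $W_1,\dots,W_l$ thus has size at most $c(l,l)$. The projection onto $W_l$ has kernel $\Lambda_{l-1}$, and hence
\begin{align}
S_l-S_{l-1}\le c(l,l)\le\psi_l. \label{eqn:step}
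\end{align}
The first of these inequalities is the linear form of the known converse in \cite[Lemma 2]{YMA}.

Fix $L\le K$. For $k\le L$, let $P_k$ be the projection of $\Lambda_L$ onto $W_k$, and put
\begin{align*}
Y_k=P_k\cap\ker z_k,\qquad u=\sum_{k=1}^LH(Y_k),\qquad c=c(L,L).
\end{align*}
Thus $H(P_k)\le c$. The space $Y_k$ is the part of $P_k$ that user $k$ obtains without using its cache. We prove two inequalities in which $u$ appears on opposite sides.

The first compares two demands that differ by a permutation, as does the proof of $M+R\ge2$ in \cite{TianNote}.

\begin{lemma}
\label{lem:two}
$2S_L\le LM-\phi(L,L)+c+u$.
\end{lemma}

\begin{proof}
Let
\begin{align*}
E=\Big\{(\zeta_1,\dots,\zeta_L)\in Z_1\times\dots\times Z_L:\ \sum_k\zeta_k\in W_{[L]}\Big\}.
\end{align*}
This is the kernel of the summation map into $V/W_{[L]}$, so $H(E)=LM-\phi(L,L)$. By (\ref{eqn:symmetry}), there is an automorphism $g$ that preserves every cache and permutes $W_1,\dots,W_L$ cyclically, with $gW_k=W_{k+1}$ for $k<L$. For $w\in\Lambda_L$ put
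\begin{align*}
T(w)=\big(z_k(w_k)\big)_{k\le L},\qquad T'(w)=\big(gz_k(w_k)\big)_{k\le L}.
\end{align*}
The entries of $T(w)$ sum to $w$, and those of $T'(w)$ sum to $gw$. Hence both maps embed $\Lambda_L$ into $E$, and
\begin{align*}
2S_L\le H(E)+H(Q),\qquad\text{where } Q=\{w\in\Lambda_L:\ T(w)\in T'(\Lambda_L)\}.
\end{align*}

Let $w\in Q$, say $T(w)=T'(w')$. Summing the entries gives $w=gw'$, so $w_{k+1}=gw'_k$ for $k<L$. If $w_k=0$, then $gz_k(w'_k)=z_k(w_k)=0$. In that case $w'_k\in Y_k$, and so $w_{k+1}\in gY_k$.

Now filter $Q$ by the subspaces $Q_k=\{w\in Q:w_1=\dots=w_k=0\}$, which end with $Q_L=0$. The quotient $Q/Q_1$ embeds into $P_1$. By what was just shown, $Q_k/Q_{k+1}$ embeds into $gY_k$ for $1\le k<L$. Thus $H(Q)\le c+u$.
\end{proof}

The second inequality shows that a large $u$ leaves room for few relations.

\begin{lemma}
\label{lem:uncoded}
$3S_L+u\le Lc-L\psi_L+3\sum_{l=1}^L\psi_l$.
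\end{lemma}

\begin{proof}
Let $I_k=x_k(P_k)$ and $Y=Y_1\oplus\dots\oplus Y_L$. Then $Y_k\subseteq I_k$ and $H(Y)=u$. Let $D_j^l$ be the sorted chain of $I_1,\dots,I_l$ over $Y$. The map $w\mapsto\sum_kx_k(w_k)$ sends $P_1\oplus\dots\oplus P_L$ onto $D_1^L$ with kernel $\Lambda_L$. Adding the cases $i=1$ and $i=2$ of (\ref{eqn:count}), and using $D_2^L\subseteq D_1^L$, we obtain
\begin{align}
3\Big(\sum_{l=1}^LH(P_l)-S_L-u\Big)=3H(D_1^L|Y)\ge\sum_{l=1}^L\Big(H(I_l|D_1^{l-1})+H(I_l|D_2^{l-1})\Big). \label{eqn:three}
\end{align}

We bound the $l$-th term on the right. Let $J=[K]\setminus\{l\}$ and
\begin{align*}
A=W_J+Z_{[l]},\qquad A_k=W_J+\sum_{i\in[l]\setminus\{k\}}Z_i,\qquad B=A\cap A_1\cap\dots\cap A_{l-1}.
\end{align*}
Then $B\supseteq W_J+Z_l$. By symmetry, $H(A|A_k)=\phi(l,K-1)-\phi(l-1,K-1)$ for each $k<l$; call this number $\pi$. The natural map $A\to\bigoplus_{k<l}A/A_k$ has kernel $B$. For $k<l$, it sends $Z_k$ onto the $k$-th summand and to zero in the other summands. It follows that
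\begin{align}
H(Z_k|B)=\pi\quad\text{for }k<l,\qquad H(A|B)=(l-1)\pi. \label{eqn:private}
\end{align}
Lemma \ref{lem:average} applies to both $A$ and $B$, and gives
\begin{align}
H(W_l\cap A)\le\psi_l,\qquad H(W_l\cap B)\le\psi_l-(l-1)(\psi_l-\psi_{l-1}). \label{eqn:AB}
\end{align}

Let $C_1\supseteq C_2$ be the first two members of the sorted chain of $Z_1,\dots,Z_{l-1}$ over $B+Y_l$. We have $Y\subseteq B+Y_l$, and $I_k\subseteq Z_k+B$ for $k<l$. Therefore $D_j^{l-1}\subseteq C_j$ for $j=1,2$. If $w\in P_l$ and $x_l(w)\in D_j^{l-1}$, then $w=x_l(w)+z_l(w)\in C_j$, because $Z_l\subseteq B$. Consequently
\begin{align}
H(I_l|D_j^{l-1})\ge H(P_l)-H(W_l\cap C_j),\qquad j=1,2. \label{eqn:loss}
\end{align}
By (\ref{eqn:count}) and (\ref{eqn:private}),
\begin{align*}
H(C_1|B+Y_l)+H(C_2|B+Y_l)\le\sum_{k<l}H(Z_k|B)=H(A|B).
\end{align*}
Since $C_1=A+Y_l$, this rearranges to $H(C_2|B+Y_l)\le H(Y_l|B)-H(Y_l|A)$. Since $Y_l\subseteq W_l$, the modular law gives $H(W_l\cap(U+Y_l))=H(W_l\cap U)+H(Y_l|U)$ for every subspace $U$. Hence
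\begin{align}
H(W_l\cap C_1)+H(W_l\cap C_2)
&\le H\big(W_l\cap(A+Y_l)\big)+H\big(W_l\cap(B+Y_l)\big)+H(C_2|B+Y_l)\nonumber\\
&\le H(W_l\cap A)+H(W_l\cap B)+2H(Y_l|B)\nonumber\\
&\stackrel{(a)}{\le}2\psi_l-(l-1)(\psi_l-\psi_{l-1})+2H(Y_l), \label{eqn:losses}
\end{align}
where (a) is by (\ref{eqn:AB}).

Substituting (\ref{eqn:loss}) and (\ref{eqn:losses}) into (\ref{eqn:three}) yields
\begin{align*}
3S_L+u\le\sum_{l=1}^LH(P_l)+\sum_{l=1}^L\big(2\psi_l-(l-1)(\psi_l-\psi_{l-1})\big).
\end{align*}
The lemma follows from $H(P_l)\le c$ and $\sum_{l\le L}(l-1)(\psi_l-\psi_{l-1})=L\psi_L-\sum_{l\le L}\psi_l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:relations}]
We use induction on $K$. For $K=1$, (\ref{eqn:step}) gives $S_1\le\psi_1=\mu$. Let $K\ge2$, and suppose that $S_K>\binom{K+1}2\mu$.

Put $\eta_l=\psi_l-l\mu$. The first $K-1$ caches form a symmetric placement, so $S_{K-1}\le\binom K2\mu$ by the induction hypothesis. By (\ref{eqn:step}), $\eta_K>0$. The sequence $\eta_l$ is concave with $\eta_0=0$, and hence $\eta_l>0$ for all $l\in[K]$.

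Take $L=\lceil K/2\rceil$, which is at most $K-1$. Adding Lemmas \ref{lem:two} and \ref{lem:uncoded} cancels $u$:
\begin{align*}
5S_L&\le LM-\phi(L,L)+(L+1)c-L\psi_L+3\sum_{l\le L}\psi_l\\
&\stackrel{(a)}{\le} LM-(N-K+1+L)\psi_L+(2L+2-K)c+3\sum_{l\le L}\psi_l\\
&\stackrel{(b)}{\le} LM-(N-L-1)\psi_L+3\sum_{l\le L}\psi_l.
\end{align*}
Here (a) holds because
\begin{align*}
\phi(L,L)=\phi(L,K-1)+\sum_{r=L+1}^{K-1}c(L,r)\ge(N-K+1)\psi_L+(K-1-L)c,
\end{align*}
and (b) holds because $c\le\psi_L$ and $2L+2\ge K$.

By (\ref{eqn:step}) we also have $S_K\le S_L+\sum_{l>L}\psi_l$. Let $\omega_l=3$ for $1\le l\le L$ and $\omega_l=5$ for $L<l\le K$. Substituting $\psi_l=l\mu+\eta_l$ and $M=N\mu$, we arrive at
\begin{align}
5\Big(S_K-\binom{K+1}2\mu\Big)\le\sum_{l=1}^K\omega_l\eta_l-(N-L-1)\eta_L. \label{eqn:eta}
\end{align}

Let $s=\eta_L-\eta_{L-1}$. Concavity gives $\eta_l\le\eta_L+s(l-L)$ for $0\le l\le K$, and the case $l=0$ shows that $s\le\eta_L/L$. Since $K-L\ge L-1$,
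\begin{align*}
\sum_{l=1}^K\omega_l(l-L)=5\binom{K-L+1}2-3\binom L2\ge0.
\end{align*}
We may therefore replace $s$ by $\eta_L/L$ in the weighted sum:
\begin{align*}
\sum_{l=1}^K\omega_l\eta_l\le\frac{\eta_L}{L}\sum_{l=1}^K\omega_l\,l=\eta_L\Big(\frac{5K(K+1)}{2L}-L-1\Big).
\end{align*}
As $2L\ge K$, the right side of (\ref{eqn:eta}) is at most $\eta_L(5K+5-N)\le0$. This contradicts the assumption on $S_K$.
\end{proof}

\section{A Better Code for $K\le N<3K/2$}
\label{sec:code}

The delivery below is that of G\'omez-Vilardeb\'o \cite{GV}, who considered $N\le K$. The placement is compressed so that it remains efficient when $N>K$.

\begin{proof}[Proof of Theorem \ref{thm:code}]
We first build a code for distinct requests, with $F=K(K-1)$. Choose Vandermonde vectors $p_1,\dots,p_N\in\mathbb F^K$, so that any $K$ of them are independent. Split $W_n$ into $K$ summands $W_n^k$, and identify each with $\mathbb F^K/\langle p_n\rangle$. For $m\ne n$, let $w^k_{nm}\in W^k_n$ be the class of $p_m$. User $k$ stores
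\begin{align*}
Z_k=\operatorname{span}\{w^k_{nm}+w^k_{mn}:\ n\ne m\}.
\end{align*}
Each alternating bilinear form $\Omega$ on $\mathbb F^K$ defines a linear functional on $\bigoplus_nW_n^k$, given by $\Omega(p_n,\cdot)$ on the $n$-th summand. This functional vanishes on $Z_k$, and it determines $\Omega$. Hence $\dim Z_k\le N(K-1)-\binom K2$, so the cache size is at most $N/K-1/2$ files.

Suppose the requests are distinct, and relabel the files so that user $k$ requests file $k$. For $a\in[K]$, the symbols $w^k_{ab}$ with $b\in[K]\setminus\{a\}$ form a basis of $W_a^k$. The server sends $w^b_{ab}$ for all distinct $a,b\in[K]$. For each triple $a<b<c$ in $[K]$ it also sends
\begin{align*}
w^b_{ac}-w^c_{ab},\qquad w^c_{ba}-w^a_{bc},\qquad w^a_{cb}-w^b_{ca},\qquad w^b_{ac}+w^c_{ba}+w^a_{cb}.
\end{align*}
Each user $a$ receives $w^b_{ab}$ directly, and obtains $w^a_{ab}$ from $w^a_{ba}$ and its cache.

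Now consider a triple. User $a$ has stored $w^a_{bc}+w^a_{cb}$, which with the second symbol gives $w^c_{ba}+w^a_{cb}$. The fourth symbol then gives $w^b_{ac}$, and the first gives $w^c_{ab}$. The four symbols are invariant under the cyclic shift of $(a,b,c)$, up to adding multiples of the first three to the fourth. Users $b$ and $c$ therefore decode in the same way. Every user thus recovers its file, and the rate is
\begin{align*}
\frac{K(K-1)+4\binom K3}{K(K-1)}=K-\frac{K+1}3.
\end{align*}

Apply this code to a fraction $3/(K+1)$ of each file, and leave the rest uncached. The cache size is then as stated in the theorem, and distinct requests are served at rate $K-1$. For any other demand, the server sends the at most $K-1$ requested files. At $R=K-1$, the bound (\ref{eqn:small}) would require $M\ge2N/(K(K+1))$. Our cache size is smaller than this precisely when $N<3K/2$, and it is then also below $N/K$.
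\end{proof}

\section{Conclusion}

The Maddah-Ali--Niesen tradeoff is exact under linear placement once $N\ge(K^3+2K)/3-1$. For linear codes with $M\le N/K$ it is exact once $N\ge5K+5$, and this condition has the right order. We have not determined the best constant, which lies between $3/2$ and $5$. Nor do we know whether a number of files linear in $K$ suffices at every cache size. Both proofs rely on intersections of the caches with other subspaces, and they do not extend as they stand to nonlinear placement.

\end{document}
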